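\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\hJ}{\hat J}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\EW}{\mathcal E^{\mathrm W}}
\newcommand{\ESW}{\mathcal E^{\mathrm{SW}}}
\newcommand{\PW}{P_{\mathrm W}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\lr}{\leftrightarrow}
\newcommand{\eps}{\varepsilon}
\newcommand{\tint}{\tau_{\mathrm{int}}}

\title{\bf Weak Poincar\'e Inequality on the Time Scale $N/\chi$ for the Near-Critical Wolff Dynamics in Dimension $d\ge8$ and Application to Eigen Microstates}
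\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simulations dating from 1990 indicate that the Wolff dynamics has no critical slowing down for the Ising model in high dimensions. We prove a form of this prediction. Consider the nearest-neighbor model on a torus with $N=L^d$ sites, $d\ge8$, at any coupling $0<\hJ\le\hJ_c-N^{-1/4}$. This range includes couplings at which the correlation length is of order $L$. One step flips on average $\chi$ spins, where $\chi$ is the susceptibility, so a sweep consists of $N/\chi$ steps. We establish a weak Poincar\'e inequality on this time scale. It follows that every observable whose range is at most a polynomial in $N$ times its standard deviation has an integrated autocorrelation time of $O(\log^8N)$ sweeps. The lazy chain mixes in $O(\log^9N)$ sweeps from every initial law with polynomially bounded density. Both bounds are optimal up to the logarithms. We do not obtain the corresponding spectral gap. Finally, in the same regime and up to logarithms, we show that $N/\chi$ is the number of consecutive stationary samples needed to avoid a spurious condensation of eigen microstates.
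\end{abstract}

\section{Introduction}

Local Markov chains for the Ising model slow down near the critical point. The Glauber dynamics needs at least of order $\chi$ sweeps of the lattice to decorrelate the magnetization, and the susceptibility $\chi$ diverges there. The cluster algorithms of Swendsen and Wang \cite{SW} and of Wolff \cite{Wolff} were designed to avoid this. Tamayo, Brower and Klein \cite{TBK} found numerically that the dynamic critical exponent of the Wolff dynamics is consistent with zero in dimension four and in mean field; see also \cite{PBKD}. Since a Wolff step flips $\chi$ of the $N$ spins on average, the prediction is that in high dimensions about $N/\chi$ steps produce an independent sample. In other words, the number of steps should \emph{decrease} as the critical point is approached.

The available bounds do not show this effect. Guo and Jerrum \cite{GJ} proved polynomial mixing of the random-cluster dynamics on every graph, and Feng, Guo and Zhang \cite{FGZ} greatly improved the polynomial. Ullrich's comparison \cite{Ullrich} and the elementary inequality \eqref{eq:forms} below turn these results into polynomial bounds for the Wolff dynamics, but the bounds do not improve as $\chi$ grows. For the Swendsen--Wang dynamics, the critical behavior on the complete graph was determined in \cite{LNNP}. Cui and Gong \cite{CG} proved a log-Sobolev inequality for the Wolff dynamics in one dimension by comparing it with the Glauber dynamics and applying \cite{BD}. Their argument keeps only the single-site flips, so their constant is a multiple of $N$ that grows with $\chi$.

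In this paper we obtain the predicted time scale on the torus $(\mathbb Z/L\mathbb Z)^d$, under the assumption
\begin{equation}\label{eq:H}
d\ge8,\qquad 0<\hJ\le\hJ_c-N^{-1/4},\qquad N=L^d .
\end{equation}
Here $\hJ$ is the coupling constant and $\hJ_c$ is its critical value on $\mathbb Z^d$. The range contains $\hJ=\hJ_c-L^{-2}$, where the correlation length is of order $L$ and $\chi$ is of order $L^2$. Our main result, Theorem~\ref{thm:main}, states that for every function $f$ of the spins and every $s\ge\log N$,
\[
\Var(f)\le K s^{8}\,\frac N\chi\,\EW(f)+e^{-s}\|f\|_\infty^2 ,
\]
where $\EW$ is the Dirichlet form of the Wolff dynamics and $K$ depends only on $d$. Consequently every observable whose range is at most a polynomial in $N$ times its standard deviation has integrated autocorrelation time $O((N/\chi)\log^8N)$. This includes the energy, the magnetization and its square. For all these observables the dynamic critical exponent is therefore zero. We also deduce mixing of the lazy chain from initial laws with polynomially bounded density (Theorem~\ref{thm:erg}). The error term means that this is not a spectral gap estimate, and we do not treat $\hJ=\hJ_c$ or $d\le7$.

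The difficulty is that the factor $\chi$ comes from rare large clusters, and whether such a cluster can reach a given site depends on the configuration. The function $f$ could live on configurations that shield the relevant sites. The key step, Theorem~\ref{thm:compare}, excludes this. It shows that under \eqref{eq:H}, up to logarithms and a small error, $N/\chi$ Wolff steps are at least as effective as one Swendsen--Wang step. We expand $f$ in the signs of the random clusters. For each term, we grow the cluster of a uniformly chosen seed along a path until it touches a cluster on which the term depends. We then show that the Wolff dynamics controls the sign of a touched cluster, at a cost that is exactly offset by the greater ease of touching long clusters.

Several tools have earlier sources. Switching a path between two even subgraphs is the method of Jerrum and Sinclair \cite{JS}, carried to the random-cluster model in \cite{GJ,FGZ} through the coupling of \cite{GrJ}. Lemma~\ref{lem:switch} is a version of this method that retains the two-point function. Its reduction to single cycles is close to arguments in \cite{FGZ,GS}. Lemma~\ref{lem:tails} is an analogue of the tree-graph bounds of \cite{AN}. Our high-dimensional input is the two-point estimate of \cite{LPS}.

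As an application, we return to the question of \cite{CG} on the sample covariance matrix of $M$ consecutive Wolff samples, whose largest eigenvalue is used in \cite{Hu} to detect phase transitions. Under \eqref{eq:H} and in stationarity, this eigenvalue tends to $1$ if $M\ll N/\chi$ and to $0$ if $M\gg(N/\chi)\log^8N$.

The paper is organized as follows. Section~\ref{sec:pre} fixes the notation and recalls the results we use. Section~\ref{sec:wolff} proves the weak Poincar\'e inequality and its consequences for ergodic averages. Section~\ref{sec:app} treats the sample covariance matrix and compares our results with simulations.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $V=(\mathbb Z/L\mathbb Z)^d$ with $L\ge3$, let $E$ be its set of nearest-neighbor edges, and let $|x-y|$ be the graph distance. The sum $\sum_{(x,y)}$ runs over ordered pairs of neighbors. The Gibbs measure, two-point function and susceptibility are
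\[
\mu_N(\sigma)\propto\exp\Big(\hJ\sum_{xy\in E}\sigma_x\sigma_y\Big),\qquad
G(x,y)=E_{\mu_N}[\sigma_x\sigma_y],\qquad \chi=\sum_{x\in V}G(0,x).
\]
Variances and inner products of functions of $\sigma$ refer to $\mu_N$. We assume \eqref{eq:H} throughout. Constants $c,K,K_0,\dots$ are positive and depend only on $d$, and $a\lesssim b$ means $a\le Kb$. For $h:V\to[0,\infty)$ we write $h(A)=\sum_{x\in A}h(x)$. Kernels act on functions as matrices, and $g^{*k}$ denotes the $k$-th matrix power of a kernel $g$.

\begin{theorem}[{\cite[Theorem 1.1 and (1.5), (1.6)]{LPS}}]\label{thm:LPS}
For $d>4$, $L\ge3$ and $0<\hJ<\hJ_c$,
\[
G(x,y)\lesssim(1+|x-y|)^{2-d}+\frac1{(\hJ_c-\hJ)N},\qquad \chi\lesssim\frac1{\hJ_c-\hJ}.
\]
\end{theorem}

\begin{remark}
Under \eqref{eq:H} and for large $L$, the bound on $\chi$ is sharp. Indeed, $\chi$ is of order $N^{1/2}$ at a coupling $\hJ_c-KN^{-1/2}$ by \cite[Corollary 1.3]{LPS}, and $d\chi/d\hJ\le2d\chi^2$ by the Lebowitz inequality.
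\end{remark}

By Theorem~\ref{thm:LPS} and \eqref{eq:H},
\[
G\le K_0\,g,\qquad\text{where}\quad g(x,y):=\max\{(1+|x-y|)^{2-d},\,N^{-3/4}\}.
\]
Since $g(x,x)=1$, we have $h\le gh\le g^{*2}h$ for $h\ge0$. Moving one argument of $g$ to a neighboring site changes its value by a bounded factor.

\begin{lemma}\label{lem:g}
We have $\max g^{*3}\lesssim1$ and $\max g^{*4}\lesssim\log N$. Moreover, for all $a,h:V\to[0,\infty)$,
\begin{equation}\label{eq:3G}
g(a\cdot gh)\lesssim\|ga\|_\infty\,gh\qquad\text{pointwise}.
\end{equation}
\end{lemma}

\begin{proof}
Write $g\le g_0+N^{-3/4}$ with $g_0(x,y)=(1+|x-y|)^{2-d}$. Both summands have row sums $\lesssim N^{1/4}$, because $L^2\le N^{1/4}$. Hence for $k\le4$ each term in the expansion of $(g_0+N^{-3/4})^{*k}$ other than $g_0^{*k}$ is $\lesssim N^{-3/4}N^{(k-1)/4}\le1$. The standard convolution bound $g_0^{*2}(x,y)\lesssim(1+|x-y|)^{4-d}$ gives
\[
g_0^{*3}\lesssim\sum_y(1+|y|)^{6-2d}\lesssim1,\qquad g_0^{*4}\lesssim\sum_y(1+|y|)^{8-2d}\lesssim\log N .
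\]
One of $|x-y|$ and $|y-z|$ is at least $|x-z|/2$. Therefore $g(x,y)g(y,z)\lesssim g(x,z)\big(g(x,y)+g(y,z)\big)$, which is the 3G inequality of potential theory. Multiplying by $a(y)h(z)$ and summing over $y,z$ gives \eqref{eq:3G}.
\end{proof}

\subsection{The random-cluster representation}

Put $p=1-e^{-2\hJ}$ and $t=\tanh\hJ$. Let $H$ be an induced subgraph of the torus. The \emph{clusters} of $\omega\subset E(H)$ are its connected components, regarded as graphs and including isolated vertices. We write $\cC=\cC(\omega)$ for the set of clusters, $C_v$ for the cluster of $v$, and $v\lr x$ if $x\in C_v$. Two distinct clusters are \emph{adjacent} if an edge of $H$ joins them. The random-cluster measure is
\[
\phi_H(\omega)\propto p^{|\omega|}(1-p)^{|E(H)\setminus\omega|}\,2^{|\cC(\omega)|}.
\]
We write $\phi_H[\Phi;\mathcal A]$ for the expectation of $\Phi1_{\mathcal A}$ and put $G_H(x,y)=\phi_H(x\lr y)$. The subscript is omitted for the whole torus. We use the following standard facts \cite{Grimmett}.
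\begin{itemize}
\item[(F1)] Given that a graph $A$ is a cluster, the rest of the configuration has law $\phi_{H\setminus A}$.
\item[(F2)] If $H'\subset H$, then $\phi_{H'}$ is stochastically dominated by $\phi_H$. In particular $G_H\le G$.
\item[(F3)] If $e$ joins distinct clusters of $\omega$, then $\phi_H(\omega\cup\{e\})=\frac t{1-t}\,\phi_H(\omega)$.
\end{itemize}
The Edwards--Sokal measure \cite{ES} gives $(\sigma,\omega)$ a weight proportional to
\begin{equation}\label{eq:ES}
(1-p)^{|E\setminus\omega|}\prod_{xy\in\omega}p\,1_{\{\sigma_x=\sigma_y\}}.
\end{equation}
Its marginals are $\mu_N$ and $\phi$, and we denote its expectation by $\mathbb E$. Given $\omega$, the clusters $C$ carry independent uniform signs $\sigma_C$. For $S\subset\cC(\omega)$ define
\[
\hat f(S)=\hat f_\omega(S):=\mathbb E\Big[f(\sigma)\prod_{C\in S}\sigma_C\,\Big|\,\omega\Big],
\qquad\text{so that}\qquad \sum_S\hat f(S)^2=\mathbb E[f^2\mid\omega].
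\]
If $e$ joins two clusters $C\ne C'$ and $S$ contains neither, then conditioning on $\sigma_C=\sigma_{C'}$ gives
\begin{equation}\label{eq:merge}
\hat f_{\omega\cup\{e\}}(S)=\hat f_\omega(S)+\hat f_\omega(S\cup\{C,C'\}).
\end{equation}

\subsection{Weak Poincar\'e inequalities and autocorrelation times}

Let $P$ be an irreducible kernel that is reversible for $\mu_N$, with Dirichlet form $\mathcal E(f)=\langle f,(I-P)f\rangle$. A \emph{weak Poincar\'e inequality} \cite{RW} is a bound of the form $\Var(f)\le\tau\,\mathcal E(f)+\delta\|f\|_\infty^2$ valid for all $f$.

\begin{definition}
For a nonconstant $f$ put $\bar f=f-E_{\mu_N}f$. Its \emph{integrated autocorrelation time} and its \emph{relative range} are
\[
\tint(f):=\frac{\langle\bar f,(I-P)^{-1}\bar f\rangle}{\Var(f)}-\frac12,\qquad R(f):=\frac{\|\bar f\|_\infty}{\sqrt{\Var(f)}} .
\]
\end{definition}
For an aperiodic chain, $\tint(f)$ is $\frac12$ plus the sum of the stationary autocorrelations of $f$ over all positive lags. This is the quantity measured in simulations.

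\section{The Wolff dynamics and the weak Poincar\'e inequality}\label{sec:wolff}

\subsection{The Wolff dynamics}

One step of the Wolff dynamics $\PW$ opens each edge with equal endpoint spins independently with probability $p$, chooses $v\in V$ uniformly, and replaces $\sigma$ by the configuration $\sigma^{C_v}$ in which $C_v$ is flipped. The edges drawn have the conditional law given by \eqref{eq:ES}, and the flip is an involution preserving \eqref{eq:ES}. Hence $\PW$ is reversible for $\mu_N$, and in stationarity it flips $\phi[|C_v|]=\chi$ spins per step on average. Put
\[
\cD_v(f):=\tfrac14\,\mathbb E\big[(f(\sigma)-f(\sigma^{C_v}))^2\big]=\phi\Big[\sum_{S\ni C_v}\hat f(S)^2\Big],\qquad \cD(f):=\sum_{v\in V}\cD_v(f).
\]
The Dirichlet forms of the Wolff and Swendsen--Wang dynamics satisfy
\begin{equation}\label{eq:forms}
\EW(f)=\frac2N\,\cD(f),\qquad \ESW(f)=\mathbb E\Var(f\mid\omega)=\phi\Big[\sum_{S\ne\varnothing}\hat f(S)^2\Big]\le\cD(f).
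\end{equation}
The goal is to improve the last inequality by a factor $\chi$.

\subsection{Switching estimates and the geometry of clusters}

For a function $\Phi$ of the edge configuration, write $\nabla_{xy}\Phi(\omega)=\Phi(\omega\cup\{xy\})-\Phi(\omega)$.

\begin{lemma}\label{lem:switch}
For every $H$, every $\Phi$ and all $u,v\in H$,
\begin{align}
\big|\phi_H[\Phi;u\lr v]-G_H(u,v)\,\phi_H[\Phi]\big|&\le\sum_{(x,y)}G_H(y,u)\,\phi_H\big[|\nabla_{xy}\Phi|;v\lr x\big],\label{eq:flow}\\
\Var_{\phi_H}(\Phi)&\le\sum_{(x,y)}\phi_H\Big[\Big(1+\sum_{z\in C_x}G_H(z,y)\Big)(\nabla_{xy}\Phi)^2\Big].\label{eq:cycle}
\end{align}
\end{lemma}

\begin{proof}
For $\eta\subset E(H)$, let $\partial\eta$ be the set of its vertices of odd degree, and put $Z=\sum_{\partial\eta=\varnothing}t^{|\eta|}$. Let $\xi$ contain each edge independently with probability $t$, and set $\tilde\Phi(\eta)=E[\Phi(\eta\cup\xi)]$. The number of $\eta\subset\omega$ with $\partial\eta=\{v\}\triangle\{x\}$ is $2^{|\omega|-|V(H)|+|\cC(\omega)|}$ if $v\lr x$, and zero otherwise. Since $2t/(1-t)=p/(1-p)$, this gives the known identity \cite{GrJ}, \cite[Lemma 16]{FGZ}
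\begin{equation}\label{eq:lift}
\sum_{\partial\eta=\{v\}\triangle\{x\}}t^{|\eta|}\,\tilde\Phi(\eta)=Z\,\phi_H[\Phi;v\lr x].
\end{equation}

\textbf{Step 1: A counting bound.} Suppose that each edge set $D$ with $\partial D=\{u\}\triangle\{v\}$ is assigned a family of edge-disjoint directed trails from $v$ to $u$ inside $D$. Let $\partial\eta=\varnothing$ and $\partial\eta'=\{u\}\triangle\{v\}$, and let $\gamma$ be a trail assigned to $\eta\triangle\eta'$. Let $\eta_k$ and $\eta_k'$ be the symmetric differences of $\eta$ and $\eta'$ with the first $k$ edges of $\gamma$, and put $\delta_k=\tilde\Phi(\eta_k)-\tilde\Phi(\eta_{k-1})$. We claim that for $q\in\{1,2\}$,
\begin{equation}\label{eq:count}
Z^{-2}\sum_{\eta,\eta'}t^{|\eta|+|\eta'|}\sum_\gamma\sum_k|\delta_k|^q\le\sum_{(x,y)}G_H(y,u)\,\phi_H\big[|\nabla_{xy}\Phi|^q;v\lr x\big].
\end{equation}
Let $e$ be the $k$-th edge of $\gamma$. Let $\zeta$ be the one of $\eta_{k-1},\eta_k$ that omits $e$, and let $\zeta'$ be the one of $\eta'_{k-1},\eta'_k$ that omits $e$. These have different indices, because $e\in\eta\triangle\eta'$. So we may write $e=xy$ with
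\[
\partial\zeta=\{v\}\triangle\{x\},\qquad\partial\zeta'=\{u\}\triangle\{y\},\qquad|\zeta|+|\zeta'|+1=|\eta|+|\eta'|.
\]
The data $(x,y,\zeta,\zeta')$ determine $\eta\triangle\eta'=(\zeta\triangle\zeta')\cup\{e\}$. They then determine $\gamma$, $k$ and the direction in which $e$ is crossed, and hence $\eta$ and $\eta'$. By Jensen's inequality, $|\delta_k|^q\le E|\nabla_{xy}\Phi(\zeta\cup\xi)|^q$. Summing freely over $\zeta$ and $\zeta'$ and using \eqref{eq:lift} proves \eqref{eq:count}.

\textbf{Step 2: Proof of \eqref{eq:flow}.} We may assume $u\ne v$. Assign to each $D$ one path $\gamma$ from $v$ to $u$. The map $(\eta,\eta')\mapsto(\eta\triangle\gamma,\eta'\triangle\gamma)$ is a weight-preserving bijection onto the pairs with boundaries $\{u,v\}$ and $\varnothing$. By \eqref{eq:lift}, the difference in \eqref{eq:flow} therefore equals
\[
Z^{-2}\sum_{\eta,\eta'}t^{|\eta|+|\eta'|}\big(\tilde\Phi(\eta\triangle\gamma)-\tilde\Phi(\eta)\big).
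\]
Telescope along $\gamma$ and apply \eqref{eq:count} with $q=1$.

\textbf{Step 3: Proof of \eqref{eq:cycle}.} Let $\eta,\eta'$ be independent even subgraphs, each with law $t^{|\eta|}/Z$. By \eqref{eq:lift}, $\eta\cup\xi$ has law $\phi_H$. The Efron--Stein inequality in $\xi$ gives $E\Var(\Phi(\eta\cup\xi)\mid\eta)\le\sum_e\phi_H[(\nabla_e\Phi)^2]$. It remains to bound $\Var\tilde\Phi(\eta)=\frac12E(\tilde\Phi(\eta)-\tilde\Phi(\eta'))^2$.

Decompose $\eta\triangle\eta'$ into edge-disjoint oriented simple cycles by a fixed rule. Switching any subset of these cycles in both $\eta$ and $\eta'$ preserves the probability of the pair, and switching all of them exchanges $\eta$ and $\eta'$. On the resulting discrete cube, the mean square difference between antipodal points is at most four times the variance. The Poincar\'e inequality on the cube then gives
\[
E(\tilde\Phi(\eta)-\tilde\Phi(\eta'))^2\le E\sum_\gamma\big(\tilde\Phi(\eta\triangle\gamma)-\tilde\Phi(\eta)\big)^2,
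\]
where the sum is over the cycles. For a cycle of length $n$ traversed from a vertex $z$, the summand is at most $n\sum_k\delta_k^2$. Averaging over the $n$ choices of $z$ cancels the factor $n$. For each $z$, apply \eqref{eq:count} with $q=2$ and $u=v=z$ to the cycles through $z$. Summing over $z$ completes the proof.
\end{proof}

Suppose that $v\lr z$. The open edges whose removal separates $v$ from $z$ are crossed by every simple open path from $v$ to $z$ in the same order and direction. We list them as $(x_1,y_1),\dots,(x_n,y_n)$ and call this list the \emph{chain} from $v$ to $z$. For $h\ge0$ let $\Lambda_v(h)$ be the maximum of $\sum_ih(y_i)$ over all $z\in C_v$.

\begin{lemma}\label{lem:tails}
There is $c>0$ such that for every $H$, every $v\in H$ and every nonzero $h\ge0$,
\[
\text{\rm(a)}\quad\phi_H\Big[\exp\frac{c\,h(C_v)}{\|g^{*2}h\|_\infty}\Big]\le2,\qquad\qquad
\text{\rm(b)}\quad\phi_H\Big[\exp\frac{c\,\Lambda_v(h)}{\|gh\|_\infty}\Big]\le2 .
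\]
\end{lemma}

\begin{proof}
(a) Put $m_\lambda(y)=\phi_H[e^{\lambda h(C_y)}]-1$ on $H$, and $m_\lambda=0$ elsewhere. Let $\Phi=e^{\lambda h(C_v)}$ with $\lambda\ge0$. For $x\in C_v$, the increment $\nabla_{xy}\Phi$ is zero if $y\in C_v$, and equals $\Phi\cdot(e^{\lambda h(C_y)}-1)$ otherwise. By (F1) and (F2), its conditional mean given $C_v$ is at most $\Phi\,m_\lambda(y)$. Multiply \eqref{eq:flow} by $a(u)\ge0$ and sum over $u$. This gives
\begin{equation}\label{eq:iter}
\phi_H[\Phi\,a(C_v)]\le K_0\,ga(v)\,\phi_H[\Phi]+\phi_H[\Phi\,a'(C_v)],\qquad a'(x):=K_0\sum_{y:\,xy\in E}m_\lambda(y)\,ga(y).
\end{equation}
By \eqref{eq:3G}, $ga'\le K_1\|gm_\lambda\|_\infty\,ga$. As long as $K_1\|gm_\lambda\|_\infty\le\frac12$, we can iterate \eqref{eq:iter} starting from $a=h$. The remainder tends to zero, since $a\le ga$, and we obtain
\[
\partial_\lambda\log(1+m_\lambda(v))\le2K_0\,gh(v)\qquad(v\in H).
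\]
Let $\lambda\le c/\|g^{*2}h\|_\infty$ with $c$ small, and suppose that the condition holds on $[0,\lambda]$. Integration gives $m_\lambda\le4K_0\lambda\,gh\le1$, and hence $K_1\|gm_\lambda\|_\infty\le4K_0K_1c\le\frac14$. By continuity the condition holds on the whole interval, and (a) follows.

(b) Suppose that $(x_1,y_1),\dots,(x_n,y_n)$ is a subsequence of a chain starting at $v=:y_0$. After these edges are closed, the connections $y_{i-1}\lr x_i$ hold in $n$ distinct clusters. By (F1)--(F3), the probability of being such a subsequence is at most
\[
\Big(\frac t{1-t}\Big)^n\prod_{i=1}^nG(y_{i-1},x_i)\le K^n\prod_{i=1}^ng(y_{i-1},y_i).
\]
Take $\lambda=2c/\|gh\|_\infty$ with $c$ small. Expanding the product over subsequences,
\[
\phi_H\Big[\max_{z\in C_v}\prod_i(1+\lambda h(y_i))\Big]\le\sum_{n\ge0}\big(2dK\lambda\|gh\|_\infty\big)^n\le2 .
\]
Since $\lambda h\le1$, we have $1+\lambda h\ge e^{\lambda h/2}$, which proves (b).
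\end{proof}

For a connected graph $A$, let $\ell(A)$ be one plus the greatest number of edges in a chain between two vertices of $A$. Fix a longest chain by a rule depending only on $A$, and let $y_0$ be the vertex from which it starts. Let $w_A$ be the uniform probability vector on the distinct vertices $y_0,y_1,\dots,y_{\ell(A)-1}$.

\begin{corollary}\label{cor:good}
For each $s\ge\log N$ there is an event $\cG$ with $\phi(\cG^c)\lesssim e^{-10s}$ on which every cluster $A$ has the following properties:
\begin{itemize}
\item[\rm(i)] $\|g1_A\|_\infty\le K_2s$;
\item[\rm(ii)] $\|g^{*2}w_A\|_\infty\le K_2s/\ell(A)$;
\item[\rm(iii)] at most $K_2s^3$ edges join $A$ to any one other cluster.
\end{itemize}
\end{corollary}

\begin{proof}
We use Markov's inequality in Lemma~\ref{lem:tails} at a large multiple of $s$. This absorbs union bounds over $N^2$ pairs of vertices. The required norms are bounded in Lemma~\ref{lem:g}.

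Part (a) with $h=g(z,\cdot)$ gives (i). For $h=g^{*2}(z,\cdot)$ we have $\|h\|_\infty\le\|gh\|_\infty\lesssim1$ and $\ell(A)\,g^{*2}w_A(z)\le h(y_0)+\Lambda_{y_0}(h)$, so part (b) gives (ii). Part (a) with the same $h$ shows that $\|g^{*2}1_A\|_\infty\lesssim s\log N\le s^2$ for all clusters, outside an event of the allowed probability.

Condition on $C_v=A$, where $A$ satisfies this last bound. Let $h_A(y)$ be the number of neighbors of $y$ in $A$, so that $\|g^{*2}h_A\|_\infty\lesssim s^2$. The number of edges between $A$ and another cluster $C$ is $h_A(C)$. By (F1), part (a) applied in $V\setminus A$ gives (iii).
\end{proof}

\begin{proposition}\label{prop:var}
For every $f$ and every $s\ge\log N$,
\[
\Var(f)\lesssim s^4\,\ESW(f)+e^{-8s}\|f\|_\infty^2,\qquad\text{and also}\qquad\Var(f)\lesssim N^2\,\ESW(f).
\]
\end{proposition}

\begin{proof}
We have $\Var(f)=\ESW(f)+\Var_\phi(\Phi)$ with $\Phi(\omega)=\hat f_\omega(\varnothing)$. By \eqref{eq:merge}, $\nabla_{xy}\Phi=\hat f(\{C_x,C_y\})$ if $C_x\ne C_y$, and $\nabla_{xy}\Phi=0$ otherwise. In \eqref{eq:cycle}, group the edges according to the pair of clusters they join. The total weight of a pair is always $\lesssim N^2$, which gives the second bound. On $\cG$ it is $\lesssim s^4$, by (i) and (iii). The event $\cG^c$ contributes $\lesssim N^2\phi(\cG^c)\|f\|_\infty^2$.
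\end{proof}

\subsection{Comparison with the Swendsen--Wang dynamics}

The form $\cD_v$ only sees families $S$ that contain $C_v$. The next lemma shows that it also controls families that touch $C_v$. A term-by-term argument would lose the number of neighbors of $C_v$, so we treat many neighbors simultaneously.

\begin{lemma}\label{lem:leaf}
Let $v\in V$ and let $m\ge1$ be an integer. Let $\mathcal N_m(\omega)$ be the set of clusters $B$ adjacent to $C_v$ with $\ell(B)\le m$. Then
\[
\phi\Big[\sum_{S:\,S\cap\mathcal N_m\ne\varnothing}\hat f(S)^2\Big]\le\frac{2(m+1)}p\,\cD_v(f).
\]
\end{lemma}

\begin{proof}
Fix an ordering of $E$ and a residue $r$ modulo $m+1$. The \emph{depth} of $x\in C_v$ is the number of edges in the chain from $v$ to $x$. Let $U=U(\omega)$ be the set of $x\in C_v$ whose depth is congruent to $r$. Call a connected subgraph $B$ of the torus \emph{eligible} if $\ell(B)\le m$, $B$ is disjoint from $U\cup\{v\}$, and some edge joins $U$ to $B$. Let $e(B)$ be the first such edge. Call an eligible $B$ a \emph{leaf} if it is a cluster of $\omega\setminus\{e(B)\}$.

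\textbf{Step 1: Invariance.} We claim that for a leaf $B$, changing the state of $e=e(B)$ changes neither $U$ nor the set of leaves. Write $e=xy$ with $x\in U$ and $y\in B$, and let $\omega^-\subset\omega^+$ be the two configurations. The cluster of $v$ in $\omega^+$ is obtained from its cluster in $\omega^-$ by attaching $B$ through the single edge $e$. The old depths are unchanged. Each vertex of $B$ has depth exceeding that of $x$ by a number between $1$ and $m$. So $U$ is unchanged, and hence so are eligibility and the map $e(\cdot)$.

Clearly $B$ remains a leaf. Let $B'\ne B$ be eligible, and put $e'=e(B')$. If $e'=e$, then $y\in B'$, so $B'$ is not a cluster of $\omega^-$ and is a leaf of neither configuration. Suppose that $e'\ne e$. If $B'$ is a cluster of $\omega^+\setminus\{e'\}$, then it avoids $x$, and therefore also $y$. If $B'$ is a cluster of $\omega^-\setminus\{e'\}$, then it avoids $x$, and it avoids $y$ because $B$ is another cluster of this configuration. In either case the state of $e$ has no effect on $B'$. This proves the claim.

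\textbf{Step 2: Reduction to a star.} Let $\omega^0$ be obtained by closing $e(B)$ for every leaf $B$. By Step 1, the leaves are distinct clusters of $\omega^0$, and they differ from the cluster $C^0$ of $v$ in $\omega^0$. Moreover, the configurations leading to the same $\omega^0$ are exactly those obtained from it by opening an arbitrary subset of the edges $e(B)$.

Let $\mathcal F$ be generated by $\omega^0$ and the spins outside $C^0$ and the leaves. Put $\theta_B=\sigma_{C^0}\sigma_B$. By \eqref{eq:ES}, given $\mathcal F$, the sign $\sigma_{C^0}$ is uniform and the pairs $(\theta_B,\text{state of }e(B))$ are independent of it and of each other. The values $(+,\text{open})$, $(+,\text{closed})$ and $(-,\text{closed})$ have weights $p$, $1-p$ and $1-p$.

Flipping $C_v$ reverses $\sigma_{C^0}$, and it reverses $\theta_B$ exactly when $e(B)$ is closed. Thus each $\theta_B$ moves independently, from $+$ to $-$ with probability $1-p$ and from $-$ to $+$ with probability $1$. This two-state kernel is reversible with eigenvalues $1$ and $p-1$. The joint kernel on $(\sigma_{C^0},(\theta_B)_B)$ is a tensor product, and all its eigenvalues orthogonal to the constants are at most $1-p$. Hence
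\[
2\cD_v(f)\ge p\,\mathbb E\Var(f\mid\mathcal F)\ge p\,\mathbb E\Var(f\mid\mathcal F,\omega)\ge p\,\phi\Big[\sum_{S\text{ contains a leaf}}\hat f(S)^2\Big].
\]
Every $B\in\mathcal N_m$ is a leaf for at least one residue $r$. Summing over $r$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:compare}
Assume \eqref{eq:H}. For every $f$ and every $s\ge\log N$,
\[
\ESW(f)\lesssim s^4\,\frac N\chi\,\EW(f)+e^{-7s}\|f\|_\infty^2 .
\]
\end{theorem}

\begin{proof}
We normalize $\|f\|_\infty=1$, so that $\sum_S\hat f(S)^2\le1$, and prove that
\begin{equation}\label{eq:goal}
\chi\,\ESW(f)\lesssim s^4\,\cD(f)+e^{-7s}.
\end{equation}
If $\hJ\le\hJ_c/2$, then $\chi\lesssim1$ and \eqref{eq:forms} suffices. We may therefore assume that $p$ and $t$ are bounded below.

For a nonempty $S\subset\cC(\omega)$, let $A(S)$ be a member of $S$ with the largest value of $\ell$. Ties are broken by a fixed ordering of subgraphs. Say that $S$ is \emph{near} $v$ if $C_v$ belongs to $S$ or is adjacent to a member of $S$, and \emph{far} from $v$ otherwise.

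Fix a connected subgraph $A$ satisfying Corollary~\ref{cor:good}(ii). Let $\sum^A$ denote summation over the families $S\subset\cC(\omega)$ with $A(S)=A$. This sum is empty unless $A$ is a cluster. Put $\kappa=gw_A$ and $\eps=K_2s/\ell(A)$. Then $\kappa\le1$ and
\begin{equation}\label{eq:kappa}
\|\kappa\|_\infty\le\|g\kappa\|_\infty\le\eps,\qquad\sum_z\kappa(z)^2=\sum_zw_A(z)\,g^{*2}w_A(z)\le\eps .
\end{equation}
Define the random variables
\[
\Phi_v=\sideset{}{^A}\sum_{S\text{ far from }v}\hat f(S)^2,\qquad
Q_v=\sideset{}{^A}\sum_{S\text{ far from }v}\ \ \sum_{C\text{ adjacent to }C_v}\hat f(S\cup\{C_v,C\})^2,
\]
and the numbers
\begin{gather*}
a_A=\phi\Big[\sideset{}{^A}\sum_S\hat f(S)^2\Big],\qquad n_A=\sum_v\big(a_A-\phi[\Phi_v]\big),\qquad q_A=\sum_v\phi[Q_v],\\
b=\sum_v\phi\Big[\Phi_v\sum_{z\in C_v}\kappa(z)^2\Big],\qquad T=\sum_v\sum_{(x,y)}\kappa(y)\,\phi\big[|\nabla_{xy}\Phi_v|;v\lr x\big].
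\end{gather*}
Thus $n_A$ collects the families that are near $v$.

\textbf{Step 1: The factor $\chi$.} For $u\in A$, the function $\Phi_v$ vanishes on $\{u\lr v\}$. Apply \eqref{eq:flow} to $\Phi_v$, average over $u$ with weights $w_A$, and sum over $v$. This gives $\sum_vGw_A(v)\,\phi[\Phi_v]\lesssim T$. Since $\sum_vGw_A(v)=\chi$ and $Gw_A\lesssim\eps$, we obtain
\begin{equation}\label{eq:s1}
\chi a_A\lesssim T+\eps n_A .
\end{equation}

\textbf{Step 2: A bound on $b$.} Apply \eqref{eq:flow} to $\Phi_v$ again, now multiplying by $\kappa(u)^2$ and summing over $u$ and $v$. We have $\phi[\Phi_v]\le a_A$. Also $G(\kappa^2)\lesssim g(\kappa\cdot gw_A)\lesssim\eps\kappa$ by \eqref{eq:3G} and \eqref{eq:kappa}. Therefore
\begin{equation}\label{eq:s2}
b\lesssim\eps\,(\chi a_A+T).
\end{equation}

\textbf{Step 3: A bound on $T$.} Let $x\in C_v$. If $y\in C_v$, then $\nabla_{xy}\Phi_v=0$. Otherwise put $\omega'=\omega\cup\{xy\}$. Every family counted in $\Phi_v(\omega')$ is also counted in $\Phi_v(\omega)$. A family $S$ counted in $\Phi_v(\omega)$ contains neither $C_v$ nor $C_y$, so \eqref{eq:merge} gives
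\[
\hat f_{\omega'}(S)=\alpha+\alpha',\qquad\text{where }\alpha=\hat f_\omega(S),\quad\alpha'=\hat f_\omega(S\cup\{C_v,C_y\}).
\]
If $S$ stays far from $v$, its term changes by at most $2|\alpha\alpha'|+\alpha'^2$. If not, its term changes by $\alpha^2\le2\alpha'^2+2(\alpha+\alpha')^2$. Hence
\begin{equation}\label{eq:grad}
|\nabla_{xy}\Phi_v|\le2\sideset{}{^A}\sum_{S\text{ far in }\omega}\big(|\alpha\alpha'|+\alpha'^2\big)+2\sideset{}{^A}\sum_{\substack{S\text{ far in }\omega,\\ \text{near in }\omega'}}\hat f_{\omega'}(S)^2 .
\end{equation}
Let $T_1$ and $T_2$ be the contributions of these two sums to $T$.

For a cluster $C$ adjacent to $C_v$, let $k_C$ be the sum of $\kappa(y)$ over the pairs $(x,y)$ with $x\in C_v$ and $y\in C$. On $\cG$, Corollary~\ref{cor:good}(iii) and the Cauchy--Schwarz inequality give
\[
k_C\lesssim s^3\eps,\qquad\sum_Ck_C^2\lesssim s^3\sum_{z\in C_v}\kappa(z)^2 .
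\]
Here we used that $\kappa$ is comparable at neighboring sites. Off $\cG$, we bound the first term of \eqref{eq:grad} by $4\cdot1_{\{A\in\cC\}}$. The Cauchy--Schwarz inequality over $(v,\omega,S,C)$ now yields
\begin{equation}\label{eq:T1}
T_1\lesssim(s^3\,b\,q_A)^{1/2}+s^3\eps\,q_A+N^2\phi(A\in\cC,\ \cG^c).
\end{equation}

In $T_2$ we change variables from $\omega$ to $\omega'$, at the cost of a bounded factor by (F3). Fix $\omega'$, $v$ and a contributing family $S$. Then $v\notin A$, and the cluster of $v$ in $\omega'$ contains a vertex $z$ that neighbors a member of $S$. Every contributing pair $(x,y)$ belongs to the chain from $v$ to $z$, because $S$ is far from $v$ once $xy$ is closed. The weights $\kappa(y)$ of these pairs thus sum to at most $\Lambda_v(\kappa)$, and
\[
T_2\lesssim\sum_{v\notin A}\phi\Big[\Lambda_v(\kappa)\sideset{}{^A}\sum_{S\text{ near }v}\hat f(S)^2\Big].
\]
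We always have $\Lambda_v(\kappa)\le N$. Given $A\in\cC$, Lemma~\ref{lem:tails}(b) in $V\setminus A$ shows that $\Lambda_v(\kappa)\lesssim s\eps$ except with probability $\lesssim e^{-10s}$. Therefore
\begin{equation}\label{eq:T2}
T_2\lesssim s\eps\,n_A+N^2e^{-10s}\phi(A\in\cC).
\end{equation}

\textbf{Step 4: Closing the estimate.} Put $X=\chi a_A+T$, and let $r_A$ be the sum of the last terms of \eqref{eq:T1} and \eqref{eq:T2}. Combining \eqref{eq:s1}, \eqref{eq:s2}, \eqref{eq:T1} and \eqref{eq:T2} gives
\[
X\lesssim(s^3\eps\,q_A\,X)^{1/2}+s^3\eps\,q_A+s\eps\,n_A+r_A .
\]
The square root can be absorbed by Young's inequality. Since $\eps=K_2s/\ell(A)$, we conclude that
\begin{equation}\label{eq:oneA}
\chi a_A\lesssim s^4q_A+s^2\,\frac{n_A}{\ell(A)}+r_A .
\end{equation}

\textbf{Step 5: Summation over $A$.} Summed over all connected subgraphs, the numbers $a_A$ give $\ESW(f)$. The graphs violating Corollary~\ref{cor:good}(ii) contribute at most $N\phi(\cG^c)$ to $\chi\,\ESW(f)$. There are at most $N$ clusters, so $\sum_Ar_A\lesssim N^3e^{-10s}\le e^{-7s}$.

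In the definition of $Q_v$, the cluster $C$ is the only member of $S\cup\{C_v,C\}$ that is adjacent to $C_v$. So each family containing $C_v$ occurs at most once as $A$, $S$ and $C$ vary. Hence $\sum_Aq_A\le\cD(f)$.

Finally,
\[
\sum_A\frac{n_A}{\ell(A)}\le\sum_v\phi\Big[\sum_{S\text{ near }v}\frac{\hat f(S)^2}{\ell(A(S))}\Big].
\]
The families containing $C_v$ contribute at most $\cD(f)$. Split the others according to the power of two $m$ with $m/2<\ell(A(S))\le m$. Such a family meets $\mathcal N_m$, because $A(S)$ maximizes $\ell$. By Lemma~\ref{lem:leaf}, each of the $O(\log N)$ values of $m$ contributes at most $\frac2m\cdot\frac{2(m+1)}p\,\cD(f)\lesssim\cD(f)$. Thus $\sum_An_A/\ell(A)\lesssim s\,\cD(f)$. Summing \eqref{eq:oneA} proves \eqref{eq:goal}.
\end{proof}

\subsection{The weak Poincar\'e inequality and ergodic averages}

\begin{theorem}\label{thm:main}
For each $d\ge8$ there is a constant $K\ge1$ with the following property. If $0<\hJ\le\hJ_c-N^{-1/4}$, then for every $f:\{-1,+1\}^V\to\mathbb R$ and every $s\ge\log N$,
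\[
\Var(f)\le\tau_s\,\EW(f)+e^{-s}\|f\|_\infty^2,\qquad\tau_s:=Ks^8\,\frac N\chi .
\]
\end{theorem}

\begin{proof}
Proposition~\ref{prop:var} and Theorem~\ref{thm:compare} give $\Var(f)\lesssim s^8(N/\chi)\EW(f)+e^{-6s}\|f\|_\infty^2$. Replacing $s$ by a large constant multiple of $s$ removes the constant in the last term.
\end{proof}

Let $(Y_k)_{k\ge1}$ be the Wolff dynamics, and let $E^{\mathbb P_{\mu_N}}$ denote expectation when $Y_1$ has law $\mu_N$.

\begin{theorem}\label{thm:erg}
Assume \eqref{eq:H}. The Wolff dynamics has the following properties.
\begin{enumerate}
\item Every nonconstant $f$ satisfies
\[
\tint(f)\lesssim\frac N\chi\,\log^8\big(NR(f)\big).
\]
On the other hand, $\tint(\sigma_0)\ge\frac N{2\chi}-\frac12$.
\item If $\|f\|_\infty\le1$, then for every $M\ge1$,
\[
E^{\mathbb P_{\mu_N}}\Big[\Big(\frac1M\sum_{k=1}^Mf(Y_k)-E_{\mu_N}f\Big)^2\Big]\lesssim\frac{N\log^8N}{\chi M}.
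\]
\item Let $\tilde P=(I+\PW)/2$, let $\nu\le R\mu_N$ be a probability measure, and let $0<\delta<1$. Then $\|\nu\tilde P^n-\mu_N\|_{\mathrm{TV}}\le\delta$ for all $n\ge K(N/\chi)\log^9(NR/\delta)$. On the other hand, some $\nu\le2\mu_N$ has distance at least $\frac12-2n\chi/N$ after $n$ steps.
\end{enumerate}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:var} and \eqref{eq:forms}, the spectral gap of $\PW$ is at least $cN^{-3}$. Also $\min\mu_N\ge e^{-KN}$. Hence, for all $u\ge0$,
\[
\|e^{-u(I-\PW)}\bar f\|_\infty\le\min\{1,e^{KN-cuN^{-3}}\}\,\|\bar f\|_\infty .
\]
Integrating in $u$ shows that the centered solution $\psi$ of $(I-\PW)\psi=\bar f$ satisfies $\|\psi\|_\infty\lesssim N^4\|\bar f\|_\infty$. Put $\mathcal I=\langle\bar f,\psi\rangle=\EW(\psi)$. Theorem~\ref{thm:main} applied to $\psi$ gives
\begin{equation}\label{eq:I}
\mathcal I^2\le\Var(f)\Var(\psi)\le\Var(f)\big(\tau_s\mathcal I+Ke^{-s}N^8\|\bar f\|_\infty^2\big).
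\end{equation}

For part 1, take $s$ to be a large multiple of $\log(NR(f))$. Then the last term in parentheses is at most $\Var(f)$, and $\mathcal I\le(\tau_s+1)\Var(f)$. For the lower bound, $\Var(f)^2\le\mathcal I\,\EW(f)$ by the Cauchy--Schwarz inequality, while $\Var(\sigma_0)=1$ and $\EW(\sigma_0)=2\chi/N$.

For part 2, take $s$ to be a large multiple of $\log N$. Then \eqref{eq:I} gives $\mathcal I\le\tau_s+1$. For $\lambda\in[-1,1)$ we have
\[
1+2\sum_{k=1}^{M-1}\Big(1-\frac kM\Big)\lambda^k\le\frac2{1-\lambda}.
\]
For $\lambda\ge0$ this follows from the geometric series, and for $\lambda<0$ the sum is alternating and nonpositive. By the spectral theorem, the mean square error is at most $2\mathcal I/M$.

For part 3, let $\rho_n$ be the density of $\nu\tilde P^n$. By reversibility $\rho_n=\tilde P^n\rho_0$, so $0\le\rho_n\le R$. Since $\tilde P$ has spectrum in $[0,1]$, we have $\Var(\rho_{n+1})\le\Var(\rho_n)-\frac12\EW(\rho_n)$. Theorem~\ref{thm:main} and induction give
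\[
\Var(\rho_n)\le R^2\big(e^{-n/(2\tau_s)}+e^{-s}\big).
\]
Take $s=2\log(NR/\delta)$ and $n\ge2s\tau_s$, and use $\|\nu\tilde P^n-\mu_N\|_{\mathrm{TV}}\le\frac12\Var(\rho_n)^{1/2}$. For the lower bound take $\nu=\mu_N(\cdot\mid\sigma_0=1)$. The law of the chain stays below $2\mu_N$, so each step flips $\sigma_0$ with probability at most $2\chi/N$.
\end{proof}

\begin{remark}
At $\hJ=\hJ_c-L^{-2}$, Theorem~\ref{thm:erg} gives $O(\log^8L)$ sweeps for every observable with $R(f)$ polynomial in $L$. For the Glauber dynamics, the magnetization has variance $N\chi$ and Dirichlet form at most $2$. Its autocorrelation time is therefore at least of order $\chi$ sweeps, which is of order $L^2$ at this coupling.
\end{remark}

\section{Application to the condensation of eigen microstates}\label{sec:app}

\subsection{Background and motivation}

Following \cite{Hu,CG}, regard the samples $Y_1,\dots,Y_M$ as vectors in $\mathbb R^N$ and define
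\[
\mathbb K=\frac1{MN}\sum_{k=1}^MY_kY_k^T .
\]
This matrix is positive semidefinite with trace one. A largest eigenvalue $\lambda_1(\mathbb K)$ that stays away from zero is called condensation, and is read as a sign of a new phase. In a disordered phase there should be no condensation, but correlated samples can produce it spuriously. In one dimension, Cui and Gong \cite{CG} showed that it disappears at fixed finite coupling when $M\gg N^2$. Under \eqref{eq:H} we locate the threshold up to logarithms.

\subsection{Spectral estimation of the sample covariance matrix}

\begin{theorem}\label{thm:eigen}
Assume \eqref{eq:H} and start the Wolff dynamics from $\mu_N$. Then
\[
E^{\mathbb P_{\mu_N}}\Big[\Big(\lambda_1(\mathbb K)-\frac\chi N\Big)^2\Big]\lesssim\frac{N\log^8N}{\chi M},\qquad
E^{\mathbb P_{\mu_N}}[\lambda_1(\mathbb K)]\ge1-\frac{4\chi M}N .
\]
Consequently, as $L\to\infty$ along any sequence of couplings satisfying \eqref{eq:H}, $\lambda_1(\mathbb K)$ tends in probability to $0$ if $M\chi/(N\log^8N)\to\infty$, and to $1$ if $M\chi/N\to0$.
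\end{theorem}

\begin{proof}
The symmetric matrix $G$ has nonnegative entries and constant row sums, so its largest eigenvalue is $\chi$. By Weyl's inequality,
\[
\Big(\lambda_1(\mathbb K)-\frac\chi N\Big)^2\le\frac1{N^2}\sum_{x,y}\Big(\frac1M\sum_{k=1}^MY_k(x)Y_k(y)-G(x,y)\Big)^2 .
\]
Theorem~\ref{thm:erg}(2) applied to each $\sigma_x\sigma_y$ gives the first bound. Moreover $\chi/N\lesssim N^{-3/4}$ by Theorem~\ref{thm:LPS}.

Let $D_k$ be the number of sites at which $Y_1$ and $Y_k$ differ. Its mean is at most $(k-1)\chi$. Testing $\mathbb K$ on the unit vector $Y_1/\sqrt N$ gives
\[
\lambda_1(\mathbb K)\ge\frac1M\sum_{k=1}^M\Big(1-\frac{2D_k}N\Big)^2\ge1-\frac4{MN}\sum_{k=1}^MD_k .
\]
This proves the second bound. Since $\lambda_1(\mathbb K)\le1$, both limits follow.
\end{proof}

\subsection{Theoretical results and consistency with simulations}

For $d\ge8$ and $\hJ\le\hJ_c-N^{-1/4}$, the Wolff dynamics decorrelates every observable of polynomial relative range in polylogarithmically many sweeps. This agrees with the vanishing dynamic exponent that \cite{TBK} observed in dimension four and in mean field. Theorem~\ref{thm:compare} gives, in the same regime and up to logarithms, a precise meaning to the common observation that the Wolff dynamics is at least as efficient per flipped spin as the Swendsen--Wang dynamics.

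The simulations suggest more than we prove. The restriction $d\ge8$ comes from the bound on $g^{*4}$, which limits the number of edges between two clusters. The random-cluster geometry is not mean-field below dimension six \cite{EGPS}, so dimensions four and five are likely to need different estimates. We also leave open the case $\hJ=\hJ_c$, and whether the error term in Theorem~\ref{thm:main} can be removed to give a spectral gap of order $\chi/N$ up to logarithms.

\end{document}
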